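\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\newcommand{\Ju}{J^{\uparrow}}
\newcommand{\Jd}{J^{\downarrow}}
\newcommand{\uG}{\underline{G}}
\newcommand{\uD}{\underline{\Delta}}
\newcommand{\uR}{\underline{R}}
\newcommand{\re}{\operatorname{Re}}

\title{Optimal Stability for Graph Convolutional Networks\\ under Coarse-Graining}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to a factor $4$, how accurately a graph can be replaced by a graph on the clusters of a given partition. For every undirected or balanced directed graph and every partition, we construct a coarse graph with non-negative weights whose resolvent error is at most $4$ times that of the best linear operator on the clusters. No separation of scales is assumed. If the clusters have spectral gap $\lambda$ and their nodes have external degree at most $d$, the error is at most $4\sqrt{1+\min\{d,\lambda\}}/(1+\lambda)$, and this order is optimal. Earlier results sum the edge weights between clusters, which can cause an error of order $\min\{1,d/\lambda\}$. We show that no reweighting of those edges avoids this loss. For arbitrary directed graphs, the construction is optimal up to a universal constant in the maximum norm. The bounds carry over to graph convolutional networks with resolvent filters.
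\end{abstract}

\section{Introduction}
A spectral graph convolutional network (GCN) processes signals with functions of the graph Laplacian $\Delta$. The same network can therefore be run on a graph and on a coarse version of it, in which clusters of nodes have been merged. One would like the two outputs to agree. \citet{Koke23} showed that this form of \textbf{transferability} is controlled by the distance between the two Laplacian \textbf{resolvents}. The main theorem of that paper (Theorem 5.6) treats one cluster in an undirected graph, with internal weights of order $1/\delta$. It bounds the error of collapsing the cluster by a constant times $\sqrt\delta$. The constant depends on the size of the cluster, on the node weights, and on the edges attaching the cluster to the rest of the graph.

\citet{ResolvNet} allowed several clusters and obtained the error $\mathcal O(\lambda_{\max}(\Delta_{\rm reg})/\lambda_1(\Delta_{\rm high}))$, where $\Delta_{\rm reg}$ and $\Delta_{\rm high}$ are the Laplacians of the weak and the strong edges. For a fixed graph this is $\mathcal O(\delta)$. Heat kernels are treated by \citet{Cont26}. \citet{Koke26a,Koke26b} extended the theory to directed graphs, by way of an $\mathcal O(1/\beta)$ bound for operator families $A+\beta B$ with $A$ and $B$ fixed. Other guarantees for coarsening concern a chosen subspace of low-frequency signals \citep{Loukas,Joly}, and \citet{Cai} learn the coarse edge weights from data. \citet{FL} compress reversible Markov chains onto selected states by harmonic interpolation, which in general does not commute with the non-linearities of a network. An asymptotic link between resolvents and reduced Markov chains is given by \citet{LMS}.

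The collapse theorems above use the graph obtained in the limit of infinitely strong clusters, and they need the clusters to be much stronger than the edges attached to them. They leave open whether this coarse graph is the best one, and which partitions admit an accurate coarse graph at all. We answer both questions. Write $R=(I+\Delta)^{-1}$, and let $P$ denote averaging over clusters. For undirected and balanced directed graphs we prove the following.
\begin{itemize}
\item The best closeness that any coarse graph can achieve lies between $\|RP-PR\|$ and $4\|RP-PR\|$. An explicit graph achieves the upper bound (Theorem \ref{main}).
\item For clusters with gap $\lambda\ge1$ and external degree $d$, the optimal worst-case error has order $\sqrt{1+\min\{d,\lambda\}}/\lambda$. For the limit graph, and for the best reweighting of its edges, it has order $\min\{1,(1+d)/\lambda\}$ (Theorems \ref{rates} and \ref{lower}). In particular our error tends to zero as $\lambda\to\infty$ uniformly over all surrounding graphs, while that of the limit graph does not.
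\end{itemize}
Section \ref{prelim} fixes notation, and Section \ref{coarse} contains these results. Section \ref{directed} treats arbitrary directed graphs, and Section \ref{networks} treats networks. Proofs are in the appendices.

\section{Graphs, Coarsenings and Resolvents}\label{prelim}

\paragraph{Signals and Laplacians:}
A graph consists of a finite set $G$, node weights $\mu_x>0$ and edge weights $W_{xy}\ge0$ for $x\ne y$. The signal space $\ell^2(G)$ has inner product $\langle f,g\rangle=\sum_x\mu_x\overline{f(x)}g(x)$. We set
\[
(\Delta f)(x)=\frac1{\mu_x}\sum_yW_{xy}\big(f(x)-f(y)\big),\qquad R=(I+\Delta)^{-1},\qquad H=I-R=\Delta R .
\]
We call a real matrix a \textbf{Laplacian} if its off-diagonal entries are non-positive and its row sums vanish. Given node weights, each Laplacian comes from a unique graph. A matrix with non-positive off-diagonal entries and positive row sums has an entrywise non-negative inverse. Hence $(I+L)^{-1}$ is stochastic (non-negative with row sums one) for every Laplacian $L$.

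\paragraph{Balanced Graphs:}
A graph is \textbf{balanced} if $\sum_yW_{xy}=\sum_yW_{yx}$ for all $x$, or equivalently $\mu^{\top}\Delta=0$. Undirected graphs are balanced. The Laplacian of any strongly connected directed graph is that of a balanced graph, with its stationary distribution as node weights. On a balanced graph, $\Delta^*$ is the Laplacian of the reversed graph and
\[
\re\langle f,\Delta f\rangle=E(f):=\tfrac12\sum_{x,y}W_{xy}|f(x)-f(y)|^2\ge0 .
\]
Thus $\|(I-\Delta)f\|\le\|(I+\Delta)f\|$, which gives
\begin{equation}\label{disc}
\|R-\tfrac12I\|=\|H-\tfrac12I\|\le\tfrac12 .
\end{equation}

\paragraph{Identification Operators:}
Let $\uG$ be a \textbf{partition} of $G$ into clusters $C$, with node weights $\underline\mu_C=\sum_{x\in C}\mu_x$. As in \citet{ResolvNet}, put
\[
(\Ju g)(x)=g(C)\quad(x\in C),\qquad(\Jd f)(C)=\frac1{\underline\mu_C}\sum_{x\in C}\mu_xf(x).
\]
Then $\Ju$ is an isometry with adjoint $\Jd$, and $\Ju$ commutes with pointwise non-linearities. Write $P=\Ju\Jd$ and $Q=I-P$. Let $K$ be the union of the clusters with more than one node, and let $\chi$ be multiplication by the indicator of $K$. Then
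\begin{equation}\label{coarsening}
\Ju\text{ and }\Jd\text{ are stochastic},\qquad\Jd\Ju=I,\qquad\chi Q=Q\chi=Q .
\end{equation}
For directed graphs we will also use other triples $(\Ju,\Jd,K)$ satisfying \eqref{coarsening}. We call any such triple a \textbf{coarsening}. For every coarsening, $P$ is a projection that commutes with $\chi$.

\paragraph{Errors:}
For a linear operator $S$ on coarse signals, define
\[
\epsilon_1(S)=\max\big\{\|R\Ju-\Ju S\|,\ \|\Jd R-S\Jd\|\big\},\qquad\epsilon_2(S)=\|R-\Ju S\Jd\| .
\]
Norms are $\ell^2$ operator norms unless stated otherwise. Suppose $S$ is the resolvent of a graph on the partition $\uG$. Then $\epsilon_1(S)\le\epsilon$ says that the two Laplacians are \emph{doubly $(-1)$-$\epsilon$-close}, and $\|QR\|\le\epsilon$ says that $\Ju$ and $\Jd$ are \emph{$\epsilon$-quasi-unitary}. These are Definitions 5.2 and 5.1 of \citet{Koke23}, which follow \citet{Post}. The error $\epsilon_2$ is the one used by \citet{ResolvNet}. It dominates both $\epsilon_1$ and $\|QR\|$.

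\section{Stability to Coarse-Graining}\label{coarse}
The usual coarse graph has weights $\underline W_{CC'}=\sum_{x\in C,\,y\in C'}W_{xy}$ and Laplacian $\Jd\Delta\Ju$. We call it the \textbf{summed graph}. In electrical terms it short-circuits each cluster, and so ignores the resistance met by a current that crosses the cluster. The compressed resolvent $\Jd R\Ju$ accounts for this resistance, but it need not be the resolvent of a graph with non-negative weights. We show that it can be approximated by such a resolvent with error $\mathcal O(\|RP-PR\|)$.

\subsection{General Theory}

\begin{Def}\label{soft}
For a coarsening and $t\ge0$, the \textbf{soft collapse} of $\Delta$ is
\[
\uD_t=\Jd\Delta_t\Ju,\qquad\text{where}\quad\Delta_t=\Delta(I+t\chi\Delta)^{-1}.
\]
We write $\uR_t=(I+\uD_t)^{-1}$.
\end{Def}

The inverse in $\Delta_t$ exists because $t\chi\Delta$ is a Laplacian. For a partition, $t=0$ gives the summed graph. If $G$ is undirected and $t>0$, then
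\[
\langle g,\uD_tg\rangle=\min\big\{E(u)+t^{-1}\|u-\Ju g\|^2:\ u=\Ju g\text{ outside }K\big\},
\]
with minimizer $u=(I+t\chi\Delta)^{-1}\Ju g$. So one adds a hub for each cluster in $K$, joins it to each node $x$ of that cluster with weight $\mu_x/t$, and eliminates the original nodes of $K$.

The ingredients of this construction are known. The elimination is Kron reduction \citep{DB}, and for $K=G$ the operator $\Delta_t$ is the Yosida approximation of $\Delta$. Auxiliary edges with weights proportional to $\mu_x$ appear in the soft capacities of \citet{BG}. The parameter $t$ plays the role of the lag time in Markov state models, whose error is also bounded through projection errors \citep{SNS,Chen}. What is new, to our knowledge, is that a suitable $t$ is optimal up to a universal constant on every graph.

\begin{Lem}\label{graph}
For every coarsening and $t\ge0$, both $\Delta_t$ and $\uD_t$ are Laplacians. For a partition, the graph with Laplacian $\uD_t$ and node weights $\underline\mu$ is balanced if $G$ is, and undirected if $G$ is. The weight between two nodes outside $K$ does not decrease, and it is unchanged unless both nodes are adjacent to $K$.
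\end{Lem}

Appendix \ref{appA} proves this and shows that only a $|K|\times|K|$ matrix has to be inverted to compute $\uD_t$. Our main result is proved in Appendix \ref{appB}.

\begin{Thm}\label{main}
Let $G$ be a balanced graph with an arbitrary partition, and set $\zeta=\|RP-PR\|$. For every $t\ge\zeta$,
\begin{equation}\label{core}
\|\Jd R\Ju-\uR_t\|\le3t,
\end{equation}
and
\begin{equation}\label{upper}
\epsilon_1(\uR_t)\le\zeta+3t,\qquad\epsilon_2(\uR_t)\le\zeta+\max\{3t,\|QRQ\|\}.
\end{equation}
Conversely, every linear operator $S$ satisfies $\epsilon_1(S)\ge\zeta$ and $\epsilon_2(S)\ge\max\{\zeta,\|QRQ\|\}$. Hence the soft collapse with $t=\zeta$ satisfies
\[
\epsilon_i(\uR_\zeta)\le4\inf_S\epsilon_i(S)\qquad\text{for both }i=1\text{ and }i=2 .
\]
\end{Thm}

The infimum is over all matrices, so requiring the coarse model to be a graph costs at most a factor $4$. Since $\zeta\le\max\{\|QR\|,\|RQ\|\}$, on undirected graphs $\epsilon$-quasi-unitarity alone implies that a $4\epsilon$-close coarse graph exists. The theorem also applies to clusters with no internal edges. For example, $\zeta=0$ when the clusters are the orbits of a group of automorphisms of the weighted graph.

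\subsection{Exemplary Applications}

\paragraph{Collapsing Strong Clusters:}
Write $x\sim y$ if $x$ and $y$ lie in the same cluster. Split $E=E_{\rm int}+E_{\rm ext}$ into the terms with $x\sim y$ and those with $x\not\sim y$. We say that the partition has \textbf{gap} $\lambda>0$ and \textbf{external degree} $d\ge0$ if
\[
E_{\rm int}(f)\ge\lambda\|Qf\|^2\ \text{ for all }f,\qquad
\max\Big\{\sum_{y\not\sim x}W_{xy},\ \sum_{y\not\sim x}W_{yx}\Big\}\le d\mu_x\ \text{ for all }x\in K .
\]
Edges between nodes outside $K$ are unrestricted. In the setting of \citet{ResolvNet} one may take $\lambda=\lambda_1(\Delta_{\rm high})$ and $d\le\lambda_{\max}(\Delta_{\rm reg})$.

\begin{Thm}\label{rates}
Let a partition of a balanced graph have gap $\lambda$ and external degree $d$, and set
\[
r=r(\lambda,d)=\frac{\sqrt{1+\min\{d,\lambda\}}}{1+\lambda}.
\]
\begin{enumerate}
\item[(a)] The numbers $\|QR\|$, $\|RQ\|$ and $\zeta$ are at most $r$. For every $t\in[\zeta,r]$, and in particular for $t=r$, we have $\epsilon_2(\uR_t)\le4r$.
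\item[(b)] The summed graph satisfies $\epsilon_2(\uR_0)\le(1+d/2)/(1+\lambda)$.
\end{enumerate}
\end{Thm}

The proof is in Appendix \ref{appC}. Part (b) is an explicit version of the bound of \citet{ResolvNet}, extended to balanced graphs. Part (a) replaces the linear dependence on $d$ by a square root, and removes it altogether once $d\ge\lambda$.

In Theorem 5.6 of \citet{Koke23}, $K$ is a single connected cluster with internal weights $\omega_{xy}/\delta$. Let $\lambda_1$ be the first non-zero Laplacian eigenvalue of this cluster at $\delta=1$. Then $\lambda=\lambda_1/\delta$, and part (a) gives the following.

\begin{Cor}\label{delta}
In that setting, $\Ju$ and $\Jd$ are $r$-quasi-unitary, and $\Delta$ and $\uD_r$ are doubly $(-1)$-$4r$-close, where
\[
r\le\min\Big\{\sqrt{\delta/\lambda_1},\ \sqrt{1+d}\cdot\delta/\lambda_1\Big\}.
\]
\end{Cor}

The first bound does not depend on the surrounding graph or on how the cluster is attached to it. Both may vary with $\delta$.

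\paragraph{Large Graphs without Separated Scales:}
The second example of \citet{Koke23} is the cycle on $n$ nodes, with unit node weights and edge weights $h^{-2}$, where $h=2\pi/n$. Let $n$ be even and merge neighbouring nodes in pairs. Then $\lambda=2h^{-2}$ and $d=h^{-2}$, so $r\le h/2$ and $\epsilon_2(\uR_r)\le4\pi/n$.

The summed graph fails here. Its first non-zero eigenvalue is $2h^{-2}\sin^2h\to2$, while that of the cycle is $4h^{-2}\sin^2(h/2)\to1$. By Weyl's inequality, $\liminf_n\epsilon_2(\uR_0)\ge\frac12-\frac13$. This excess stiffness is familiar from aggregation multigrid, where it is compensated by a scalar factor \citep{Braess}. The next result shows that in general even a separate factor for each edge is not enough.

\subsection{Lower Bounds}

\begin{Thm}\label{lower}
Let $\lambda,d>0$. Each of the following holds on some undirected six-node graph in which $K$ is one two-node cluster with gap $\lambda$ and external degree $d$.
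\begin{enumerate}
\item[(a)] Every linear operator $S$ satisfies
\[
\epsilon_2(S)\ge\|QR\|\ge\frac{r(\lambda,d)}3,\qquad\epsilon_1(S)\ge\frac{\sqrt{\min\{d,\lambda\}}}{3(1+\lambda)} .
\]
\item[(b)] Let $S$ be the resolvent of any graph on $\uG$, directed or not, that uses only edges of the summed graph. Then
\[
\epsilon_1(S)\ge\frac{d}{8(2+2\lambda+d)},\qquad\epsilon_2(S)\ge\frac1{18}\min\Big\{1,\frac{1+d/2}{1+\lambda}\Big\}.
\]
\end{enumerate}
\end{Thm}

The proof is in Appendix \ref{appD}. Since $\epsilon_2(\uR_0)\le2$ always holds, Theorems \ref{rates} and \ref{lower} determine both worst-case errors up to constants, for all $\lambda$ and $d$. For $d=\lambda\ge1$, every reweighting of the summed graph in (b) has error at least $1/40$, while the soft collapse has error at most $4/\sqrt{1+\lambda}$. New edges, such as those created by Definition \ref{soft}, are therefore necessary.

\section{Stability on Arbitrary Directed Graphs}\label{directed}
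Without balance, $R$ need not be a contraction on $\ell^2(G)$. It is still a contraction in the maximum norm, and in that norm we again obtain universal constants. Write $\|\cdot\|_\infty$ for the induced operator norm and $\epsilon_i^\infty$ for the corresponding errors. The results of this section are proved in Appendix \ref{appE}.

\begin{Thm}\label{sup}
Take any directed graph and any coarsening, and set $\zeta_\infty=\|RP-PR\|_\infty$. For every $t\ge8\zeta_\infty$,
\[
\|\Jd R\Ju-\uR_t\|_\infty\le4t+10\zeta_\infty .
\]
For $t=8\zeta_\infty$ and $i=1,2$, we have $\epsilon_i^\infty(\uR_t)\le86\inf_S\epsilon_i^\infty(S)$.
\end{Thm}

There is also an $\ell^2$ version, whose constant depends on two operator norms.

\begin{Prop}\label{l2}
Take any directed graph and any coarsening. Set $\Gamma=\max\{1,\|H\|,\|Q\|\}$ and $\eta=\max\{\|QR\|,\|RQ\|\}$. If $\eta\le1/(8\Gamma)$, then $\epsilon_2(\uR_{4\eta})\le28\Gamma^2\eta\le28\Gamma^3\inf_S\epsilon_2(S)$.
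\end{Prop}

\paragraph{Collapsing Strong Directed Edges:}
Let $\Delta=A+B$, where $A$ and $B$ are the Laplacians of the weak and the strong edges. Let $\uG$ be the set of closed communicating classes of the Markov chain with generator $-B$. Take their stationary distributions as the rows of $\Jd$, and their absorption probabilities as the columns of $\Ju$. Let $K$ be the set of endpoints of strong edges. This is a coarsening, with $P=\lim_{s\to\infty}e^{-sB}$. The operator $\uD_0=\Jd A\Ju$ is the large-coupling limit of \citet{Koke26a,Koke26b}. Put
\[
B^\#=\int_0^\infty(e^{-sB}-P)\,ds,\qquad\tau=\|B^\#\|_\infty,\qquad a=\max_xA_{xx}.
\]
Here $\tau$ is a relaxation time of the strong edges, and $a$ is the largest weak degree.

\begin{Cor}\label{dirrate}
In this setting, $\epsilon_2^\infty(\uR_t)\le172(1+a)\tau$ for $t=8\zeta_\infty$. In contrast, there are four-node graphs with $(1+a)\tau$ arbitrarily small and $\epsilon_1^\infty(\uR_0)\ge1/4$.
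\end{Cor}

So on directed graphs the limit graph can fail even when the scales are well separated, while the soft collapse remains accurate.

\section{Network Level Stability}\label{networks}
Consider an $N$-layer GCN with update rule
\[
f_i^{n}=\rho\Big(\sum_jg^n_{ij}(\Delta)f_j^{n-1}\Big),\qquad g^n_{ij}(\Delta)=\sum_{k\ge0}b^n_{ijk}R^k .
\]
Here $\rho$ acts pointwise, is $L$-Lipschitz, and satisfies $\rho(0)=0$. Suppose that in every layer
\[
\sum_{i,j}\Big(\sum_k|b^n_{ijk}|\Big)^2\le C_0^2,\qquad\sum_{i,j}\Big(\sum_kk|b^n_{ijk}|\Big)^2\le C_1^2,
\]
and put $C_\Phi=NLC_1(LC_0)^{N-1}$. Let $\Phi$ be the network on $G$, and let $\underline\Phi$ be the same network with $\uD_\zeta$ in place of $\Delta$. Identification operators act channel by channel.

\begin{Thm}\label{gcn}
For every balanced graph and every partition,
\[
\|\Phi(\Ju g)-\Ju\underline\Phi(g)\|\le4\zeta\,C_\Phi\|g\| .
\]
If the partition has gap $\lambda$ and external degree $d$, and the first layer has no $k=0$ terms, then also
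\[
\|\Phi(f)-\Ju\underline\Phi(\Jd f)\|\le4r(\lambda,d)\,C_\Phi\|f\| .
\]
\end{Thm}

The proof in Appendix \ref{appF} follows the layerwise argument of \citet[Theorem 5.4]{Koke23}. On undirected graphs the first bound is optimal up to the factor $4$. Indeed, the linear one-layer network $f\mapsto Rf$ has $C_\Phi=1$, and for every coarse graph its error on some unit input is at least $\|QRP\|=\zeta$.

\section{Discussion}
For a given partition, the accuracy of coarse-graining is determined up to a constant by the commutator $RP-PR$, together with $QRQ$ if arbitrary fine inputs are allowed. The soft collapse attains this accuracy with non-negative weights, and changes the graph only at the clusters and their neighbours. On balanced graphs, a cluster with a large gap can be collapsed however strongly it is attached. Our results concern finite graphs, and optimality is relative to the given identification operators. We do not claim that the constants $4$ and $86$ are best possible, and we have not addressed how to find a good partition.

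\appendix

\section{Proof of Lemma \ref{graph} and Basic Identities}\label{appA}

\begin{proof}[Proof of Lemma \ref{graph}]
Let $t>0$ and $O=G\setminus K$. The matrix $I+t\Delta_{KK}$ has non-positive off-diagonal entries and row sums at least one. Hence $X=(I+t\Delta_{KK})^{-1}$ is entrywise non-negative. The solution of $(I+t\chi\Delta)u=f$ is
\[
u_O=f_O,\qquad u_K=X(f_K-t\Delta_{KO}f_O).
\]
We have $\Delta_tf=\Delta u$, and $(\Delta u)_K=(f_K-u_K)/t$. With respect to $G=K\sqcup O$, this gives
\[
\Delta_t=\begin{pmatrix}t^{-1}(I-X)&X\Delta_{KO}\\ \Delta_{OK}X&\Delta_{OO}-t\Delta_{OK}X\Delta_{KO}\end{pmatrix}.
\]
The blocks $\Delta_{KO}$ and $\Delta_{OK}$ are entrywise non-positive, so all off-diagonal entries of $\Delta_t$ are non-positive. If $f$ is constant then $u=f$, so $\Delta_tf=0$. Thus $\Delta_t$ is a Laplacian, as is $\Delta_0=\Delta$. The lower right block gives the claim about weights outside $K$.

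For large $c$ we can write $\Delta_t=c(I-T)$ with $T$ stochastic. Then $\uD_t=c(I-\Jd T\Ju)$ is a Laplacian. For a partition, $\underline\mu^\top\Jd=\mu^\top$, so $\mu^\top\Delta=0$ implies $\underline\mu^\top\uD_t=0$. Finally, $\Delta_t=(I+t\Delta\chi)^{-1}\Delta$. So if $\Delta$ is self-adjoint, then so are $\Delta_t$ and $\uD_t$.
\end{proof}

In the remaining appendices we write $[R,P]=RP-PR$ and
\[
M_t=I+\Delta_t,\quad R_t=M_t^{-1},\quad Y=\Ju\uR_t\Jd,\quad U=(I+t\chi H)^{-1},\quad V=(I+tH\chi)^{-1}.
\]
Since $R$ is stochastic, $t\chi H$ is a Laplacian. Hence $U$ exists and is stochastic. It follows that $V$ exists, with $V=I-tHU\chi$ and $HU=VH$. The definition of $\uR_t$ gives
\begin{equation}\label{galerkin}
Y=PYP,\qquad PM_tY=YM_tP=P .
\end{equation}

\begin{Lem}\label{identities}
For every directed graph, every coarsening and every $t\ge0$,
\begin{gather}
R_t=(R+t\chi H)U=I-HU=V(R+tH\chi),\label{id1}\\
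R_t-R=tH\chi HU,\label{id2}\\
[R_t,P]=V[R,P]U.\label{id3}
\end{gather}
Let $\Sigma$ be the restriction of $QR_t$ to the range of $Q$. If $\Sigma$ is invertible on that range, then
\begin{equation}\label{schur}
Y=R_t-R_tQ\,\Sigma^{-1}QR_t .
\end{equation}
If $[R,P]=0$, then $\uR_0=\Jd R\Ju$.
\end{Lem}

\begin{proof}
Since $H(I+\Delta)=\Delta$,
\[
M_t=(I+\Delta+t\chi\Delta)(I+t\chi\Delta)^{-1}=(I+t\chi H)(I+\Delta)(I+t\chi\Delta)^{-1}.
\]
Inverting gives $R_t=(R+t\chi H)U=(U^{-1}-H)U=I-HU$. This also equals $I-VH=V(R+tH\chi)$, which proves \eqref{id1}. Next, $R_t-R=H(I-U)=tH\chi HU$.

For \eqref{id3}, use $I-R_t=VH=HU$ and $P\chi=\chi P$:
\[
V^{-1}[I-R_t,P]\,U^{-1}=HP(I+t\chi H)-(I+tH\chi)PH=[H,P]=-[R,P].
\]

Equation \eqref{schur} is the block inversion formula. To check it, call its right side $Y'$. Then $QY'=Y'Q=0$ and $PM_tY'=P$. Hence $(\Jd M_t\Ju)(\Jd Y'\Ju)=I$, so $\Jd Y'\Ju=\uR_t$ and $Y'=PY'P=Y$.

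Finally, if $[R,P]=0$, then $(I+\uD_0)\Jd R\Ju=\Jd(I+\Delta)PR\Ju=\Jd P\Ju=I$.
\end{proof}

\section{Proof of Theorem \ref{main}}\label{appB}
Here $P$ is an orthogonal projection. Every operator $T$ satisfies $[T,P]=QTP-PTQ$, and so
\begin{equation}\label{offdiag}
\|[T,P]\|=\max\{\|QTP\|,\|PTQ\|\}=\|QTP+PTQ\| .
\end{equation}

We first prove \eqref{core}. If $t=0$, then $\zeta=0$ and Lemma \ref{identities} applies. If $t>1/3$, then \eqref{disc} and Lemma \ref{graph} show that $\Jd R\Ju$ and $\uR_t$ both lie within $\frac12$ of $\frac12I$, so their distance is at most $1<3t$. Assume from now on that $0<t\le1/3$. We will show that passing from $R$ to $R_t$ costs $\mathcal O(t)$, and that collapsing $\Delta_t$ costs $\mathcal O(\zeta^2/t)$.

\paragraph{Passing from $R$ to $R_t$:}
By \eqref{disc}, both $\re\langle v,\chi Hv\rangle$ and $\re\langle v,H\chi v\rangle$ are at least
\[
\tfrac12\|\chi v\|^2-\tfrac12\|\chi v\|\|v\|\ge-\tfrac18\|v\|^2 .
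\]
Therefore $\|U\|$ and $\|V\|$ are at most $(1-t/8)^{-1}\le\kappa:=24/23$. Since $\|H\|\le1$, identities \eqref{id2} and \eqref{id3} give
\begin{equation}\label{step1}
\|R_t-R\|\le\kappa t,\qquad\max\{\|QR_tP\|,\|PR_tQ\|\}\le\kappa^2\zeta .
\end{equation}

\paragraph{A lower bound for $\Sigma$:}
Given $f$, put $g=R_tf$, $u=(I+t\chi\Delta)^{-1}g$ and $w=\Delta u=\Delta_tg$. Then $f=g+w$ and $g=u+t\chi w$. Hence
\[
\re\langle f,R_tf\rangle=\|g\|^2+E(u)+t\|\chi w\|^2\ge\|\chi g\|^2+t\|\chi w\|^2\ge\frac t{1+t}\|\chi f\|^2 ,
\]
where the last step is the Cauchy--Schwarz inequality. On the range of $Q$ we have $\chi f=f$. So $\Sigma$ is invertible, with $\|\Sigma^{-1}\|\le(1+t)/t$.

\paragraph{Collapsing $\Delta_t$:}
Multiply \eqref{schur} by $P$ on both sides. By \eqref{step1} and $\zeta\le t\le1/3$,
\[
\|PRP-Y\|\le\|R-R_t\|+\|PR_tQ\|\,\|\Sigma^{-1}\|\,\|QR_tP\|\le\big(\kappa+\tfrac43\kappa^4\big)t\le3t .
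\]
As $\Ju$ is an isometry, this is \eqref{core}.

\paragraph{The two errors:}
We have
\begin{equation}\label{split}
\begin{split}
R\Ju-\Ju\uR_t&=QRP\Ju+\Ju(\Jd R\Ju-\uR_t),\\
\Jd R-\uR_t\Jd&=\Jd PRQ+(\Jd R\Ju-\uR_t)\Jd .
\end{split}
\end{equation}
This gives $\epsilon_1(\uR_t)\le\zeta+3t$. The block diagonal part of $R-Y$ is $(PRP-Y)+QRQ$, of norm at most $\max\{3t,\|QRQ\|\}$. The remaining part is $QRP+PRQ$, of norm $\zeta$ by \eqref{offdiag}. This proves \eqref{upper}.

For the lower bounds, note that $Q\Ju=0$ and $\Jd Q=0$. Every $S$ therefore satisfies
\[
QRP=Q(R\Ju-\Ju S)\Jd,\qquad PRQ=\Ju(\Jd R-S\Jd)Q,\qquad QRQ=Q(R-\Ju S\Jd)Q .
\]
Hence $\zeta\le\epsilon_1(S)\le\epsilon_2(S)$ and $\|QRQ\|\le\epsilon_2(S)$. Taking $t=\zeta$ in \eqref{upper} gives the factor $4$. \qed

\section{Proof of Theorem \ref{rates}}\label{appC}
Split $\Delta=\Delta_{\rm int}+\Delta_{\rm ext}$ in the same way as $E$. Then $\Delta_{\rm int}P=0$ and $\chi\Delta_{\rm int}=\Delta_{\rm int}$. By Cauchy--Schwarz,
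\begin{equation}\label{ext}
\|\chi\Delta_{\rm ext}u\|^2=\sum_{x\in K}\frac1{\mu_x}\Big|\sum_{y\not\sim x}W_{xy}\big(u(x)-u(y)\big)\Big|^2\le2d\,E_{\rm ext}(u).
\end{equation}
Reversing all edges replaces $\Delta$ by $\Delta^*$ and preserves the hypotheses.

\paragraph{Part (a):}
Let $u=Rf$ and $v=Qu$. Then
\begin{equation}\label{square}
\|f\|^2=\|u\|^2+2E(u)+\|\Delta u\|^2\ge(1+2\lambda)\|v\|^2+2E_{\rm ext}(u)+\|\Delta u\|^2 .
\end{equation}
If $d\ge\lambda$, then $r=(1+\lambda)^{-1/2}$, and \eqref{square} already gives $\|v\|\le r\|f\|$.

Let $d<\lambda$. For $x\in K$, balance gives
\[
\sum_{y\sim x}(W_{xy}-W_{yx})=\sum_{y\not\sim x}(W_{yx}-W_{xy})\ge-d\mu_x .
\]
Since $v$ is supported in $K$,
\[
\re\langle v,\Delta_{\rm int}v\rangle=E_{\rm int}(v)+\tfrac12\sum_x|v(x)|^2\sum_{y\sim x}(W_{xy}-W_{yx})\ge(\lambda-d/2)\|v\|^2 .
\]
Also $\Delta_{\rm int}v=\Delta_{\rm int}u=\chi\Delta u-\chi\Delta_{\rm ext}u$. By \eqref{ext} and Cauchy--Schwarz,
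\[
(\lambda-d/2)^2\|v\|^2\le\Big(\|\Delta u\|+\sqrt{2dE_{\rm ext}(u)}\Big)^2\le(1+d)\big(\|\Delta u\|^2+2E_{\rm ext}(u)\big).
\]
Inserting this in \eqref{square} yields
\[
(1+d)\|f\|^2\ge\big[(1+d)(1+2\lambda)+(\lambda-d/2)^2\big]\|v\|^2\ge(1+\lambda)^2\|v\|^2 .
\]
Thus $\|QR\|\le r$ in both cases. Reversing the edges gives $\|RQ\|=\|QR^*\|\le r$. It follows that $\zeta\le r$ and $\|QRQ\|\le r$, and \eqref{upper} gives $\epsilon_2(\uR_t)\le4r$ for $\zeta\le t\le r$.

\paragraph{Part (b):}
Take $t=0$ and $M=I+\Delta$. By \eqref{galerkin}, we have $YMY=Y$ and $P(I-MY)=(I-YM)P=0$. Therefore
\begin{equation}\label{factor}
R-Y=(I-YM)R(I-MY)=(I-YM)\,QRQ\,(I-MY).
\end{equation}
If $f=Qf$ and $u=Rf$, then $(1+\lambda)\|Qu\|^2\le\|u\|^2+E(u)=\re\langle Qu,f\rangle$. So $\|QRQ\|\le1/(1+\lambda)$.

For arbitrary $f$, put $g=Yf$. By \eqref{galerkin}, $\|g\|^2+E(g)=\re\langle g,Pf\rangle$, which implies $E(g)\le\|Pf\|^2/4$. Since $g=Pg$, we have $(I-MY)f=Qf-Q\chi\Delta_{\rm ext}g$. By \eqref{ext},
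\[
\|(I-MY)f\|\le\|Qf\|+\sqrt{d/2}\,\|Pf\|\le\sqrt{1+d/2}\,\|f\| .
\]
Reversing the edges gives the same bound for $(I-YM)^*=I-M^*Y^*$. The claim now follows from \eqref{factor}. \qed

\section{Proof of Theorem \ref{lower}}\label{appD}
Define a graph $G(\lambda,d)$ as follows. The cluster is $K=\{x,y\}$, with $\mu_x=\mu_y=1$ and $W_{xy}=\lambda/2$. Leaves $1,2$ are joined to $x$, and leaves $3,4$ are joined to $y$. Each leaf has node weight $d/2$, and its edge has weight $d/2$. This partition has gap $\lambda$ and external degree $d$. Put $Z=2+2\lambda+d$.

Let $f$ take the values $(\alpha,\alpha,-\alpha,-\alpha)$ on the leaves and $(\beta,-\beta)$ on $(x,y)$, with $\alpha,\beta$ real. By symmetry, $u=Rf$ has the same form, with values $p,q$ in place of $\alpha,\beta$. The equation $(I+\Delta)u=f$ reads $2p-q=\alpha$ and $(1+\lambda+d)q-dp=\beta$. Hence
\begin{equation}\label{q}
q=\frac{d\alpha+2\beta}{Z},\qquad\|Qu\|^2=2q^2,\qquad\|f\|^2=2d\alpha^2+2\beta^2 .
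\end{equation}
The choices $(\alpha,\beta)=(1,2)$, $(1,0)$ and $(0,1)$ give, in this order,
\begin{equation}\label{three}
\|QR\|\ge\frac{\sqrt{4+d}}Z,\qquad\zeta\ge\frac{\sqrt d}Z,\qquad\|QRQ\|\ge\frac2Z .
\end{equation}

\paragraph{Part (a):}
Use the graph $G(\lambda,\min\{d,\lambda\})$, for which $Z\le3(1+\lambda)$. The claims follow from \eqref{three}, because $\epsilon_2(S)\ge\|QR\|$ and $\epsilon_1(S)\ge\zeta$.

\paragraph{Part (b):}
Use $G(\lambda,d)$. The summed graph is a star, whose centre we call $\star$. Let $S=(I+\Delta')^{-1}$ for a Laplacian $\Delta'$ supported on this star. For distinct leaves $i,j$, the $(i,j)$ entry of $(I+\Delta')S=I$ gives
\[
S_{ij}=\frac{\Delta'_{ii}}{1+\Delta'_{ii}}\,S_{\star j}.
\]
Consequently
\begin{equation}\label{rankone}
S_{12}S_{34}=S_{14}S_{32}.
\end{equation}

On the fine graph, symmetry gives $R_{12}=R_{34}=:s$ and $R_{14}=R_{32}=:s'$. The equation at leaf $1$ gives $R_{xj}=2R_{1j}$ for $j=2,4$. So \eqref{q} with $(\alpha,\beta)=(1,0)$ yields
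\[
d/Z=R_{x1}+R_{x2}-R_{x3}-R_{x4}=2(R_{x2}-R_{x4})=4(s-s').
\]
All leaves have the same node weight, so $|R_{ij}-S_{ij}|\le\epsilon_1(S)$ for leaves $i,j$. Suppose that $\epsilon_1(S)<(s-s')/2$. Then $S_{12}$ and $S_{34}$ exceed $(s+s')/2$, while $S_{14}$ and $S_{32}$ lie in $[0,(s+s')/2)$. This contradicts \eqref{rankone}. Hence $\epsilon_1(S)\ge d/(8Z)$. Together with \eqref{three},
\[
\epsilon_2(S)\ge\frac{\max\{d/8,2\}}Z\ge\frac{2+d}{9Z}\ge\frac1{18}\min\Big\{1,\frac{1+d/2}{1+\lambda}\Big\}.
\]
This completes the proof. \qed

\section{Directed Graphs: Proofs}\label{appE}

\begin{proof}[Proof of Theorem \ref{sup}]
All norms in this proof are $\|\cdot\|_\infty$. Stochastic matrices have norm one. For every $T$, the operators $QTP=[T,P]P$ and $PTQ=-P[T,P]$ have norm at most $\|[T,P]\|$.

For $t=0$ the first claim follows from Lemma \ref{identities}. For $t>1/2$ it holds because two stochastic matrices are at distance at most $2$. Let $0<t\le1/2$. We have $\|H\|\le2$, $\|U\|=1$ and $\|V\|\le1+2t\le2$. By \eqref{id2} and \eqref{id3},
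\[
\|R_t-R\|\le4t,\qquad z:=\|[R_t,P]\|\le2\zeta_\infty\le t/4 .
\]
Moreover $t\chi\Delta_t=I-(I+t\chi\Delta)^{-1}$, so $\|\chi\Delta_t\|\le2/t$.

Put $F=Y-PR_tP$. By \eqref{galerkin} and $Q=Q\chi$, we have $M_tY=P+Q\chi\Delta_tY$. Applying $PR_t$ gives
\[
F=PR_tQ\cdot\chi\Delta_tY .
\]
Substituting $Y=R_tP-QR_tP+F$ in the second factor gives
\[
\chi\Delta_tY=\chi(I-R_t)P+\chi\Delta_t(F-QR_tP).
\]
Therefore
\[
\|F\|\le z\Big(2+\frac2t\big(\|F\|+z\big)\Big)\le2z+\tfrac12\big(\|F\|+z\big),
\]
and so $\|F\|\le5z\le10\zeta_\infty$. It follows that $\|PRP-Y\|\le4t+10\zeta_\infty$. Multiplying by $\Jd$ on the left and $\Ju$ on the right proves the first claim.

For $t=8\zeta_\infty$ the bound equals $42\zeta_\infty$. By \eqref{split} and the triangle inequality,
\begin{equation}\label{supupper}
\epsilon_1^\infty(\uR_t)\le43\zeta_\infty,\qquad\epsilon_2^\infty(\uR_t)\le\|R-PRP\|+42\zeta_\infty .
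\end{equation}
For every $S$,
\begin{align*}
[R,P]&=(R\Ju-\Ju S)\Jd-\Ju(\Jd R-S\Jd),\\
R-PRP&=(R-\Ju S\Jd)-P(R-\Ju S\Jd)P .
\end{align*}
Hence $\zeta_\infty\le2\epsilon_1^\infty(S)\le2\epsilon_2^\infty(S)$ and $\|R-PRP\|\le2\epsilon_2^\infty(S)$. Inserting these in \eqref{supupper} gives the factor $86$ in both cases.
\end{proof}

\begin{proof}[Proof of Proposition \ref{l2}]
If $\eta=0$, then $Q=0$ and $\epsilon_2(\uR_0)=0$. Otherwise let $t=4\eta$, so that $0<t\le1/(2\Gamma)$. The Neumann series gives $\|U\|,\|V\|\le2$, and \eqref{id2} gives $\|R_t-R\|\le2\Gamma^2t$. From \eqref{id1},
\[
(1+t)QR_t=tQ+QRU,\qquad(1+t)R_tQ=tQ+VRQ .
\]
The terms $QRU$ and $VRQ$ have norm at most $t/2$. Hence $\Sigma$ is invertible, and
\[
\|\Sigma^{-1}\|\le\frac{2(1+t)}t,\qquad\max\{\|QR_t\|,\|R_tQ\|\}\le\frac{3\Gamma t}{2(1+t)} .
\]
By \eqref{schur}, $\|R_t-Y\|\le\frac92\Gamma^2t$. So $\|R-Y\|\le7\Gamma^2t=28\Gamma^2\eta$. Finally, $QR=Q(R-\Ju S\Jd)$ and $RQ=(R-\Ju S\Jd)Q$ show that $\eta\le\Gamma\epsilon_2(S)$ for every $S$.
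\end{proof}

\begin{proof}[Proof of Corollary \ref{dirrate}]
Again all norms are $\|\cdot\|_\infty$. We have $B^\#B=BB^\#=Q$ and $\|A\|\le2a$. Thus
\[
QR=B^\#(H-AR)\qquad\text{and}\qquad RQ=(H-RA)B^\#
\]
have norm at most $2(1+a)\tau$. It follows that $[R,P]=QR-RQ$ and $R-PRP=QR+PRQ$ have norm at most $4(1+a)\tau$. Now \eqref{supupper} gives the bound $172(1+a)\tau$.

For the second claim, take nodes $x,y,v,w$ of unit weight and let $a\ge1$. The only strong edge is $W_{xy}=a^2$. The weak edges are $W_{yv}=W_{vx}=W_{xw}=a$. Then $B^\#=Q/a^2$ and $\tau=2/a^2$, so $(1+a)\tau\le4/a$. The coarsening merges $x$ into $y$, and $\Jd$ is evaluation at $y,v,w$. The node $w$ is isolated in $\uD_0$, so $(\Ju\uR_0\mathbf 1_w)(x)=0$.

On the fine graph let $u=R\mathbf 1_w$ and $b=a/(1+a)$. Then $u(w)=1$, $u(y)=b^2u(x)$ and $(1+a+a^2)u(x)=a^2u(y)+a$. Since $1-b^2\le2/a$,
\[
u(x)=\frac a{1+a+a^2(1-b^2)}\ge\frac a{1+3a}\ge\frac14 .
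\]
Hence $\epsilon_1^\infty(\uR_0)\ge1/4$ for every $a\ge1$.
\end{proof}

\section{Proof of Theorem \ref{gcn}}\label{appF}
Write $\uR=\uR_\zeta$ and $\epsilon_i=\epsilon_i(\uR)$. Both $R$ and $\uR$ are contractions. Telescoping gives
\[
\|R^k\Ju-\Ju\uR^k\|\le k\epsilon_1\quad(k\ge0),\qquad\|R^k-\Ju\uR^k\Jd\|\le k\epsilon_2\quad(k\ge1).
\]
Let $f^n$ and $\underline f^n$ be the hidden signals of the two networks, and put $e_n=\|f^n-\Ju\underline f^n\|$. Cauchy--Schwarz over the channels gives $\|\underline f^n\|\le(LC_0)^n\|\underline f^0\|$. Since $\Ju$ commutes with $\rho$, it also gives
\[
e_n\le LC_0\,e_{n-1}+LC_1\epsilon_1(LC_0)^{n-1}\|\underline f^0\| .
\]
For the first claim, $\underline f^0=g$ and $e_0=0$. Hence $e_N\le C_\Phi\epsilon_1\|g\|$, and $\epsilon_1\le4\zeta$ by Theorem \ref{main}.

For the second claim, $\underline f^0=\Jd f$, so $\|\underline f^0\|\le\|f\|$. The second telescoping bound gives $e_1\le LC_1\epsilon_2\|f\|$. Applying the recursion for $n\ge2$, with $\epsilon_1\le\epsilon_2$, yields $e_N\le C_\Phi\epsilon_2\|f\|$. By Theorem \ref{rates}, $\epsilon_2\le4r$. \qed

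\end{document}
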